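# Fully Distributed Linear Time-Invariant Observers for an Exponentially Unstable Exosystem Exist on Labeled Undirected Graphs but Not on Directed Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether the adaptive gains in fully distributed cooperative output regulation can be removed. Each subsystem may run a linear time-invariant observer of any finite order, read the states of its neighbors, and choose its matrices from its labeled neighborhood of a fixed radius. For directed graphs, we prove that if such a design reproduces the exogenous signal in steady state, then every eigenvalue of the exosystem is a limit of closed-loop eigenvalues. Unweighted graphs with in- and out-degrees at most two suffice. Hence no such design works on all directed graphs for an exponentially unstable exosystem, and none has a uniform stability margin even for a constant signal. For undirected graphs and an observable exosystem, we give fixed gains, polynomial in the labels, that attain any prescribed stability margin by exchanging outputs only. Without labels, the obstruction reappears on undirected graphs.

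## I. Introduction

In cooperative output regulation, a group of subsystems must follow or reject a signal that only a few of them measure. The usual solution passes estimates of this signal through the network by means of a distributed observer [2]. When the signal grows exponentially, the coupling gain must exceed a threshold that depends on the whole graph.

Li, Chen and Ding [1] removed this dependence with an adaptive observer for general directed graphs, building on [3]. For undirected graphs they also gave an adaptive observer that transmits only outputs. Adaptation remains the standard way to avoid global information [4], [5].

Several results suggest that it cannot be avoided. Tuna [6, Theorem 1(g)] showed that a common static gain cannot in general synchronize unstable systems on all weighted graphs. For identical linear dynamic protocols, the solvability conditions in [7] exclude poles in the open right half plane. The limitations in [8], [9] concern static relative feedback with bounded weights.

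These results do not cover subsystems that know who their neighbors are and choose different controllers, with no common bound on gains or orders. Such freedom can matter. Asymmetric weights give size-independent convergence rates on lattices [10], and nonidentical controllers overcome limitations of identical ones in platoons [11], [12]. To our knowledge, it has not been determined whether this freedom can replace adaptation.

This paper shows that on directed graphs it cannot. The result covers all finite-dimensional linear time-invariant (LTI) observers that exchange states with neighbors and are designed from labeled neighborhoods of a fixed radius. No diffusive structure or sign condition is imposed. The result also limits adaptive observers: for an exponentially unstable exosystem, the convergence proved in [1] cannot be strengthened to Lyapunov stability at locally chosen initial gains.

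The last part of the paper treats undirected graphs. There the adaptive gain of the output-based observer in [1] can be replaced by the constant $i^2(i^2+j^2)$ on the edge from $j$ to $i$. We also show that some use of labels is necessary.

## II. Limits of LTI Controllers on Directed Graphs

### A. Problem Statement

As in [1], the subsystems and the exosystem are

$$\dot x_i=A_ix_i+B_iu_i+E_iv,\qquad e_i=C_ix_i+D_iv,\tag{1}$$

$$\dot v=Sv,\qquad y_v=Fv.\tag{2}$$

A *network* $\mathcal G$ is an unweighted directed graph without self-loops, whose nodes are labeled $1,\dots,N$. Node $i$ receives information from its set $\mathcal N_i$ of in-neighbors. Nodes $1,\dots,M$ are *informed*: they measure $y_v$ and have no in-neighbors.

*Assumption 1:* Every uninformed node can be reached from an informed node along a directed path.

*Assumption 2:* All eigenvalues of $S$ have nonnegative real parts, and $(S,F)$ is detectable, hence observable.

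Fix an integer $r\ge1$. The *view* of node $i$ is the subgraph induced by the nodes within distance $r$ of $i$, where distance ignores edge directions. The view records its center $i$, the directions, the labels, and which nodes are informed.

*Definition 1:* A *local linear rule* assigns to each view a finite-dimensional real system

$$\dot z_i=\mathsf A_iz_i+\sum_{j\in\mathcal N_i}\mathsf B_{ij}z_j+\mathsf B_{i0}y_v,\qquad \xi_i=\mathsf C_iz_i,\tag{3}$$

with $\mathsf B_{i0}=0$ at uninformed nodes. Apart from compatibility of dimensions, the order and the matrices are arbitrary functions of the view.

Write the interconnection as $\dot z=\mathsf A_{\mathcal G}z+\mathsf B_{\mathcal G}v$, and fix a matrix $D$. The rule *solves the problem* on $\mathcal G$ if (i) $\mathsf A_{\mathcal G}$ is Hurwitz, and (ii) $\xi_i-Dv\to0$ for all $i$ and all initial conditions. Observers correspond to $D=I$.

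The rule is *exact* on $\mathcal G$ if some matrix $\Pi$, with blocks $\Pi_i$, satisfies

$$\Pi S=\mathsf A_{\mathcal G}\Pi+\mathsf B_{\mathcal G},\qquad \mathsf C_i\Pi_i=D\quad\text{for all }i.\tag{4}$$

Under Assumption 2, a rule that solves the problem is exact. Indeed, (i) makes the first equation solvable. Then (ii) gives $(\mathsf C_i\Pi_i-D)e^{St}\to0$, which forces the second.

Throughout, $\lambda$ is an eigenvalue of $S$ with an eigenvector $w$ such that $Dw\ne0$, and $\eta$ is a row with $\eta Dw=1$. For an exact rule, $\zeta=\Pi w$ satisfies

$$(\lambda I-\mathsf A_{\mathcal G})\zeta=\mathsf B_{\mathcal G}w,\qquad \eta\mathsf C_i\zeta_i=1\quad\text{for all }i.\tag{5}$$

In particular, every node has positive order.

*Remark 1:* Definition 1 is not restricted to observer-based control. Fix any sequence of subsystems (1) with $E_i=0$ and $D_i=D$. Apply locally designed LTI controllers that use the plant and controller states of each node and its in-neighbors, together with $y_v$ at informed nodes. The closed loop has the form (3), with $x_i$ included in $z_i$ and $\xi_i=-C_ix_i$. Conditions (i) and (ii) are then the two objectives of [1].

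### B. Preliminary Lemmas

The first two lemmas bound a loop using only the fact that it has no closed-loop poles in a disc. They belong to the theory of holomorphic curves omitting hyperplanes [13], and the reduction to harmonic functions follows the approach of Eremenko and Sodin [14]. Omitted values are also a known tool in simultaneous stabilization [15]. We prove the versions needed here.

**Lemma 1.** *Let $d\ge1$ and $\nu=3^{12}d$. Let $u_1,\dots,u_\nu$ be bounded harmonic functions on $\Omega=\{\rho<|s-\lambda|<3\rho\}$, and put $g_j=\max_ku_k-u_j$. Suppose that at each point at most $d$ of the $g_j$ exceed $\kappa>0$. Then for some $j$, we have $g_j\le3^{54}\kappa$ on the whole circle $|s-\lambda|=2\rho$.*

*Proof:* Each $g_j$ is nonnegative and subharmonic. Let $\delta(s)\le\rho$ be the distance from $s$ to $\partial\Omega$, and let $B(s)$ be the disc with center $s$ and radius $\delta(s)/4$. Define

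$$\theta(s)=\min_j\sup_{B(s)}g_j,\qquad \Sigma=\sup_{s\in\Omega}\delta(s)\theta(s)<\infty.$$

If $k$ attains the minimum, then $g_j-g_k+\theta(s)$ is harmonic and at least $g_j$ on $B(s)$. Harnack's inequality gives

$$g_j(s')\le3\big(g_j(s)+\theta(s)\big)\quad\text{for }|s'-s|\le\delta(s)/8.$$

Along a chain $s_0,\dots,s_a$ of such steps on which $\theta\le\bar\theta$, it follows that

$$g_j(s_a)\le3^a\big(g_j(s_0)+\tfrac32\bar\theta\big).\tag{6}$$

Fix $s$, write $\delta=\delta(s)$, and let $B'$ be the disc with center $s$ and radius $\delta/2$. On $B'$ we have $\delta(\cdot)\ge\delta/2$ and $\theta\le2\Sigma/\delta$, so every point of $B'$ is reached from $s$ in eight steps. The set $\mathcal I=\{j:g_j(s)\le\kappa\}$ has at least $3^{11}d$ elements. By (6), $g_j\le3^8(\kappa+3\Sigma/\delta)$ on $B'$ for $j\in\mathcal I$.

At most $d$ of these functions exceed $\kappa$ at any one point. Hence

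$$\frac1{|\mathcal I|}\sum_{j\in\mathcal I}g_j\le\frac{28}{27}\kappa+\frac{\Sigma}{9\delta}\quad\text{on }B'.$$

Some $g_j$ therefore has its area mean over $B'$ bounded by the right side. The disc of radius $\delta/4$ about any point of $B(s)$ lies in $B'$. By the submean inequality, $\sup_{B(s)}g_j$ is at most four times that mean. Multiplying by $\delta$ and taking the supremum over $s$ gives $\Sigma\le\frac{112}{27}\kappa\rho+\frac49\Sigma$, so $\Sigma\le8\kappa\rho$.

On the middle circle, $\delta=\rho$ and $\theta\le8\kappa$. Choose $j$ with $g_j\le\kappa$ at one of its points. Every other point of the circle is reached in $51$ steps along it, so (6) gives $g_j\le13\cdot3^{51}\kappa$ there. ∎

**Lemma 2.** *Let $\Delta$ be an open disc centered at $\lambda$. Let $T_1,T_2,\dots$ be rational $m'\times m$ matrices without poles in $\Delta$, with $T_j(s)=O(s^{-j})$ as $s\to\infty$ for each $j$. There are a finite nonempty set $J$ and a constant $\gamma$ with the following property. Whenever $X$ and $Y$ are holomorphic matrices on $\Delta$ such that the functions $f_j=\det(X-YT_j)$, $j\in J$, have no zeros in $\Delta$,*

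$$|\det X(\lambda)|\le\gamma\max_{j\in J}|f_j(\lambda)|.$$

*Proof:* Put $T_0=0$ and $f_0=\det X$. Let $\tau_j$ be the column of all monomials of degree at most $m$ in the entries of $T_j$, including the constant $1$. Then $\tau_j-\tau_0=O(s^{-j})$. Moreover, $f_j=\phi\tau_j$ for a holomorphic row $\phi$ that depends only on $X$ and $Y$.

Over the field $\mathbf C(s)$, let $V$ be a subspace of least dimension that contains $\tau_j$ for infinitely many $j$. Its dimension $d$ is positive. If a rational row $\alpha$ annihilates $V$, then $\alpha\tau_0=\alpha(\tau_0-\tau_j)$ for arbitrarily large $j$. This rational function decays faster than every power of $s$, so it is zero. Thus $\tau_0\in V$.

By minimality, each proper subspace of $V$ contains $\tau_j$ for only finitely many $j$. We can therefore choose $3^{12}d$ positive indices successively, with each new $\tau_j$ in $V$ and outside every span of at most $d-1$ earlier ones. Call this set $J$. Every $d$-element subset $\mathcal I\subset J$ gives a basis of $V$.

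Expand each $\tau_k$, $k\in J\cup\{0\}$, in each of these bases. Choose a closed annulus $\rho\le|s-\lambda|\le3\rho$ in $\Delta$ that avoids the poles of the finitely many coefficients. On it,

$$|f_k|\le e^\kappa\max_{j\in\mathcal I}|f_j|\tag{7}$$

for all such $k$ and $\mathcal I$, with $\kappa>0$ independent of $X$ and $Y$.

The functions $u_j=\log|f_j|$, $j\in J$, are harmonic. By (7), fewer than $d$ of them lie more than $\kappa$ below their maximum at any point of the annulus. Lemma 1 and (7) with $k=0$ give an index $j\in J$ such that

$$|f_0/f_j|\le\gamma:=\exp\big((3^{54}+1)\kappa\big)\quad\text{on }|s-\lambda|=2\rho.$$

Since $f_0/f_j$ is holomorphic on $\Delta$, the same bound holds at $\lambda$. ∎

The third lemma uses the symmetrization argument of Nisan and Szegedy [16]. A complex function on $\{0,\dots,H\}^n$ has *degree at most $m$* if it is a sum of functions that each depend on at most $m$ coordinates. Let $\chi^U$ be the vector $\chi$ with the coordinates in $U$ set to zero, and write $\chi^\ell=\chi^{\{\ell\}}$.

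**Lemma 3.** *Let $\varphi$ have degree at most $m$. For every $\chi$ and all pairwise disjoint, possibly empty, sets $U_1,\dots,U_{m+1}$,*

$$\sum_{\mathcal I\subset\{1,\dots,m+1\}}(-1)^{|\mathcal I|}\varphi(\chi^{U_{\mathcal I}})=0,\qquad U_{\mathcal I}=\bigcup_{h\in\mathcal I}U_h.\tag{8}$$

*Moreover,*

$$\sum_{\ell=1}^n|\varphi(\chi^\ell)-\varphi(\chi)|\le8m^2\max|\varphi|.\tag{9}$$

*Proof:* A function of at most $m$ coordinates ignores some $U_h$, so its terms in (8) cancel in pairs.

For (9), fix a set $U$ and zero each coordinate in $U$ independently with probability $t$. The expectation of $\operatorname{Re}\varphi$ is a polynomial in $t$ of degree at most $m$, bounded by $\max|\varphi|$ on $[0,1]$. Its derivative at zero is $\sum_{\ell\in U}\operatorname{Re}(\varphi(\chi^\ell)-\varphi(\chi))$. By Markov's inequality for polynomials, this has modulus at most $2m^2\max|\varphi|$. Apply this bound separately to the positive and negative terms, and repeat for the imaginary part. ∎

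### C. Lower Bound for Directed Graphs

Let $\mathcal D$ be the class of networks that satisfy Assumption 1, have $M=1$, and have all in- and out-degrees at most two.

**Theorem 1.** *Let $Sw=\lambda w$ and $Dw\ne0$. Suppose that a local linear rule is exact on every network in $\mathcal D$. Then every open disc centered at $\lambda$ contains an eigenvalue of $\mathsf A_{\mathcal G}$ for some $\mathcal G\in\mathcal D$.*

The proof uses a loop with many parallel branches. If no branch is fed by the informed node, exactness forces a pole at $\lambda$. Reconnecting one branch should move this pole only slightly, but unbounded gains rule out a direct continuity argument. We therefore insert paths of variable length where the branches cannot see them, and use Lemma 2 in place of a gain bound.

*Proof:* Suppose that a disc $\Delta$ centered at $\lambda$ contains no such eigenvalue.

**Step 1: The networks.** An *out-tree* is obtained from a finite rooted tree in which the root has one child and all other non-leaf nodes have two. Each edge is replaced by a path of length $r+1$ directed away from the root. An *in-tree* is the reverse of an out-tree.

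For integers $n\ge H\ge2$, the *skeleton* consists of:

- an out-tree rooted at node $1$, with leaves $p_{0,1},\dots,p_{0,n}$, $a'_1,\dots,a'_H$ and $p_*$;
- an in-tree with leaves $q_1,\dots,q_n$ and root $o$, followed by an out-tree with root $o$ and leaves $a_1,\dots,a_H$;
- for each $h=1,\dots,H$, a path of length $r+1$ from $c_h$ to $b_h$, followed by an out-tree with root $b_h$ and leaves $p_{h,1},\dots,p_{h,n}$.

Given $\chi\in\{0,\dots,H\}^n$ and nonnegative integers $k=(k_1,\dots,k_H)$, form $\mathcal G(\chi,k)$ by setting three kinds of *switches*.

- *Selector $\ell$* adds the edge $p_{\chi_\ell,\ell}\to q_\ell$.
- *Slot $h$* adds a path from $a_h$ to $c_h$ through $k_h$ new nodes if $k_h\ge1$. It adds the edge $a'_h\to c_h$ if $k_h=0$.
- The *tail* is a path leaving $p_*$ that carries all otherwise unused labels below the largest one. It makes the label set equal to $\{1,\dots,N\}$.

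The labels are assigned in the following order. First label $o$ and the $2r$ other nodes within distance $r$ of it. This fixes the view of $o$, and hence $m=\dim z_o$. Set

$$H=m+1.$$

Next label all skeleton nodes within distance $r$ of the out-tree of $o$ or of a path from $c_h$ to $b_h$. This part does not depend on $n$. Reserve disjoint infinite sequences of labels for the slots, leaving infinitely many labels free. Slot $h$ uses the first $k_h$ terms of its sequence, in order. Finally, for each $n$, label the rest of the skeleton with free labels.

The network $\mathcal G(\chi,k)$ belongs to $\mathcal D$ if $\chi$ has a zero entry or if $k=0$. It is acyclic if $\chi=0$ or $k=0$. Every directed cycle passes through $o$.

Each node at which a switch acts is the end of its own unbranched skeleton path of length $r+1$. Consequently, every view depends on at most one switch.

**Step 2: The loop determinant.** In an acyclic network, $\mathsf A_{\mathcal G}$ is block triangular up to a permutation, with diagonal blocks $\mathsf A_i$. Every view in $\mathcal G(\chi,k)$ that does not depend on the tail also occurs in $\mathcal G(0,k)$ or $\mathcal G(\chi,0)$. Its matrix $\mathsf A_i$ therefore has no eigenvalue in $\Delta$. Nodes whose views depend on the tail have no directed path to $o$.

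Give each edge $j\to i$ the strictly proper transfer matrix $(sI-\mathsf A_i)^{-1}\mathsf B_{ij}$. Multiplying along paths defines three families of matrices, all holomorphic on $\Delta$:

- $T_{h,j}$, from $o$ to $b_h$ when $k_h=j\ge1$;
- $R_{h,\ell}$, from $b_h$ through $q_\ell$ to $o$ when $\chi_\ell=h$;
- $W_\ell$, from $v$ through node $1$ and $q_\ell$ to $o$ when $\chi_\ell=0$, including the factor $(sI-\mathsf A_1)^{-1}\mathsf B_{10}F$.

By Step 1, none of these matrices depends on the other switches. In addition, $T_{h,j}$ does not depend on $n$, its size does not depend on $j$, and $T_{h,j}=O(s^{-j})$.

From now on, all $k_h$ are positive. For every $\chi$, define

$$\Phi(\chi,k,s)=I_m-\sum_{h=1}^H\Big(\sum_{\ell:\chi_\ell=h}R_{h,\ell}(s)\Big)T_{h,k_h}(s),\qquad f=\det\Phi.$$

The entries of $\Phi$ have degree at most one in $\chi$, so $f$ has degree at most $m$. Deleting $o$ leaves an acyclic graph. Taking a Schur complement therefore gives

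$$\det(sI-\mathsf A_{\mathcal G(\chi,k)})=f(\chi,k,s)\prod_i\det(sI-\mathsf A_i)$$

whenever $\chi$ has a zero entry. Hence

$$f(\chi,k,\cdot)\text{ has no zero in }\Delta\text{ if }\chi\text{ has a zero entry.}\tag{10}$$

**Step 3: A forced zero.** Let $\chi$ have a zero entry. Eliminating from (5) the other nodes that have a path to $o$ gives

$$\Phi(\chi,k,\lambda)\zeta_o=\sum_{\ell:\chi_\ell=0}W_\ell(\lambda)w.$$

Multiply by $\eta\mathsf C_o\operatorname{adj}\Phi$ and use $\eta\mathsf C_o\zeta_o=1$:

$$f(\chi,k,\lambda)=\eta\mathsf C_o\operatorname{adj}\Phi(\chi,k,\lambda)\sum_{\ell:\chi_\ell=0}W_\ell(\lambda)w.\tag{11}$$

Both sides are defined for all $\chi$ and have degree at most $m$. Apply (8) to their difference, with $m+1$ distinct singletons as the sets $U_h$. Every term with $\mathcal I\ne\emptyset$ vanishes, so (11) holds for all $\chi$. In particular,

$$f(\chi,k,\lambda)=0\text{ if }\chi\text{ has no zero entry.}\tag{12}$$

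**Step 4: A bound independent of $n$.** Apply Lemma 2 to each sequence $(T_{h,j})_{j\ge1}$, obtaining $J_h$ and $\gamma_h$. Put

$$\mathcal J=J_1\times\dots\times J_H,\qquad\gamma=\max_h\gamma_h,\qquad K=8m^2|\mathcal J|.$$

None of these depends on $n$. Define

$$\Psi(\chi)=\max_{k\in\mathcal J}|f(\chi,k,\lambda)|,\qquad\Psi^*=\max_\chi\Psi(\chi)\ge\Psi(0)=1.$$

Summing (9) over $k\in\mathcal J$ gives, for every $\chi$,

$$\sum_\ell|\Psi(\chi^\ell)-\Psi(\chi)|\le K\Psi^*.\tag{13}$$

Now let $\chi$ have a zero entry, fix $h\ge1$, and put $U=\{\ell:\chi_\ell=h\}$. For $k\in\mathcal J$, take $X=\Phi(\chi^U,k,\cdot)$ and $Y=\sum_{\ell\in U}R_{h,\ell}$. Then $\det(X-YT_{h,j})$ is $f(\chi,k,\cdot)$ with $k_h$ replaced by $j$. It has no zero in $\Delta$ by (10). Lemma 2 yields

$$\Psi(\chi^U)\le\gamma\Psi(\chi).\tag{14}$$

**Step 5: The contradiction.** Choose $\hat\chi$ and $k\in\mathcal J$ with $|f(\hat\chi,k,\lambda)|=\Psi^*$. Since $H=m+1$, we may apply (8) with $U_h=\{\ell:\hat\chi_\ell=h\}$. For some nonempty $\mathcal I$, the vector $\chi=\hat\chi^{U_{\mathcal I}}$ then satisfies

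$$\Psi(\chi)\ge2^{-H}\Psi^*.$$

Pick $h\in\mathcal I$. The value $h$ does not occur in $\chi$. Let $\psi$ be obtained from $\chi$ by replacing every zero with $h$. By (12), $\Psi(\psi)=0$, so (13) gives $\sum_\ell\Psi(\psi^\ell)\le K\Psi^*$.

For each $\ell$, the vector $\psi^\ell$ has a zero entry, and zeroing its entries equal to $h$ produces $\chi^\ell$. Thus (14) gives $\Psi(\chi^\ell)\le\gamma\Psi(\psi^\ell)$. Using (13) at $\chi$, we obtain

$$n2^{-H}\Psi^*\le n\Psi(\chi)\le K\Psi^*+\sum_\ell\Psi(\chi^\ell)\le(1+\gamma)K\Psi^*.$$

This is false for $n>2^H(1+\gamma)K$. ∎

**Corollary 1.** *Let Assumption 2 hold and $D=I$. A local linear rule that solves the problem on all networks satisfying Assumption 1 exists if and only if all eigenvalues of $S$ lie on the imaginary axis. Even then, no such rule has a positive stability margin common to all networks in $\mathcal D$.*

*Proof:* Necessity and the last assertion follow from Theorem 1. For sufficiency, we use the known design of [2]. Informed nodes run Luenberger observers, and the others run $\dot\xi_i=S\xi_i-\sum_{j\in\mathcal N_i}(\xi_i-\xi_j)$. Under Assumption 1, all eigenvalues of the Laplacian block $\mathcal L_1$ of the uninformed nodes have positive real parts [1, Section II]. Hence $I\otimes S-\mathcal L_1\otimes I$ is Hurwitz. ∎

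**Corollary 2.** *Let $S$ have an eigenvalue with positive real part. Replace the right sides of (3) by $C^1$ functions of the same variables, determined by the view and vanishing at the origin. Suppose that every network in $\mathcal D$ has a locally invariant manifold $z=\pi(v)$ on which all $\xi_i=v$, where $\pi$ is $C^1$ near zero and $\pi(0)=0$. Then on some network in $\mathcal D$, the equilibrium $z=0$ is unstable when $v=0$.*

*Proof:* Invariance means that $\pi'(v)Sv$ equals the vector field at $(\pi(v),v)$. The first-order terms of this identity and of $\xi_i=v$ give (4) for the linearized rule, with $\Pi=\pi'(0)$ and $D=I$. By Theorem 1, some linearization has an eigenvalue with positive real part. Lyapunov's indirect method gives instability. ∎

*Remark 2:* Corollary 2 applies to the adaptive observer of [1, Theorem 1], with any initial gains $d_i(0)$ chosen from the views. At uninformed nodes, take $z_i=(\xi_i,d_i-d_i(0))$ and $\pi_i(v)=(v,0)$. Convergence of the estimates is consistent with this instability, because the gains move to new values.

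*Remark 3:* By Remark 1, Theorem 1 also excludes locally designed LTI tracking controllers whenever $Dv$ contains an exponentially growing eigenmode. The size of the failing network necessarily depends on the rule, since a sufficiently large fixed gain handles all networks up to any given size.

## III. Fixed-Gain Observers for Undirected Graphs

### A. Distributed Output Observer Design

*Assumption 3:* Assumption 1 holds, and every edge between uninformed nodes is bidirectional.

Fix $\beta\ge0$. Since $(S,F)$ is observable, there is a solution $P>0$ of

$$(S+\beta I)P+P(S+\beta I)^T+I-PF^TFP=0.\tag{15}$$

Each node transmits only $\mu_i=F\xi_i$ and runs

$$\begin{aligned}\dot\xi_i&=S\xi_i-PF^T(\mu_i-y_v),&&i\le M,\\ \dot\xi_i&=S\xi_i-PF^T\sum_{j\in\mathcal N_i}i^2(i^2+j^2)(\mu_i-\mu_j),&&i>M.\end{aligned}\tag{16}$$

This is a local linear rule with $r=1$.

**Theorem 2.** *Let Assumption 2 hold. On every network satisfying Assumption 3, the observer (16) gives $\xi_i-v\to0$ for all $i$, and all eigenvalues of $\mathsf A_{\mathcal G}$ have real parts less than $-\beta$.*

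*Proof:* The errors $\xi_i-v$ are governed by

$$\mathsf A_{\mathcal G}=I\otimes S-\mathcal M\otimes PF^TF.$$

Here $\mathcal M$ is block triangular with diagonal blocks $I_M$ and $\Lambda\mathcal L_w$, where $\Lambda=\operatorname{diag}(i^2)_{i>M}$. The matrix $\mathcal L_w$ is symmetric, and

$$x^T\mathcal L_wx=\sum_{\{i,j\}}(i^2+j^2)(x_i-x_j)^2.$$

The sum is over adjacent pairs, with $x_i=0$ for $i\le M$.

Join an uninformed node $\ell$ to an informed node by a simple path. Each label occurs on at most two of its edges, so

$$\sum_{\text{path}}\frac1{i^2+j^2}\le\sum_{\text{path}}\frac14\Big(\frac1{i^2}+\frac1{j^2}\Big)\le\frac{\pi^2}{12}.$$

The Cauchy–Schwarz inequality gives $x_\ell^2\le\frac{\pi^2}{12}x^T\mathcal L_wx$. Dividing by $\ell^2$ and summing over $\ell$ yields

$$x^T\Lambda^{-1}x\le\frac{\pi^4}{72}x^T\mathcal L_wx.$$

Every eigenvalue $\sigma$ of $\mathcal M$ is therefore real and at least $72/\pi^4>1/2$. By (15), the matrix $S_\sigma=S+\beta I-\sigma PF^TF$ satisfies

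$$S_\sigma P+PS_\sigma^T=-I-(2\sigma-1)PF^TFP<0.$$

The spectrum of $\mathsf A_{\mathcal G}+\beta I$ is the union of the spectra of these Hurwitz matrices. ∎

*Remark 4:* Take $u_i=K_{1i}x_i+K_{2i}\xi_i$ as in [1, Theorem 2]. That is, $A_i+B_iK_{1i}$ is Hurwitz and $K_{2i}=U_i-K_{1i}X_i$, where $X_iS=A_iX_i+B_iU_i+E_i$ and $C_iX_i+D_i=0$. Then $x_i-X_iv$ obeys a stable system driven by $\xi_i-v$. Whenever these matrices exist, (16) thus achieves cooperative output regulation under Assumptions 2 and 3 without adaptation.

*Remark 5:* Gains that grow with the index were used for platoons in [11]. The estimate above is the familiar one for graphs of finite measure and bounded resistance [17]. The labels allow both properties to be enforced locally, on all graphs at once. The gains can be of order $N^4$, so the bounded-weight limitation in [8] does not apply.

### B. Necessity of Labels

A rule is *label-free* if its matrices are preserved by every isomorphism of views that respects the center, the directions and the informed nodes.

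**Theorem 3.** *Let $Sw=\lambda w$ and $Dw\ne0$. Suppose that a label-free local linear rule is exact on every network that satisfies Assumption 3, has $M=1$, and has at most four neighbors per node. Then every open disc centered at $\lambda$ contains an eigenvalue of $\mathsf A_{\mathcal G}$ for one of these networks.*

*Proof:* We use butterfly graphs, together with the finitely supported eigenfunctions known from lamplighter graphs [18]. The nodes are pairs $(k,x)$, where $-n\le k\le n$ is the level and $x=(x_{-n},\dots,x_{n-1})$ is a binary vector. Join $(k,x)$ and $(k+1,x')$ if $x$ and $x'$ agree outside coordinate $k$. This graph is connected. Attach the informed node to one node at level $n$, and label the other nodes arbitrarily.

Call a node *regular* if $|k|\le n-r$. Shifting indices and flipping bits shows that all regular nodes have isomorphic views, independently of $n$.

The four neighbors of $(0,0)$ are equivalent under automorphisms of its view. Flipping bit $0$ at all positive levels exchanges the two upper neighbors. The reflection $k\mapsto-k$, $x_j\mapsto x_{-1-j}$ exchanges the upper and lower pairs. Hence all regular nodes run the same system

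$$\dot z_i=\mathsf Az_i+\mathsf B(\mathcal Az)_i,\qquad\xi_i=\mathsf Cz_i,$$

where $(\mathcal Az)_i=\sum_{j\in\mathcal N_i}z_j$. Its order $m$ does not depend on $n$.

Let $g(y)=\det(\lambda I-\mathsf A-y\mathsf B)$, take $n\ge m+r$, and let $i$ be a node at level zero. By (5), $(\lambda I-\mathsf A-\mathsf B\mathcal A)\zeta$ vanishes within distance $m-1$ of $i$. The adjugate of $\lambda I-\mathsf A-y\mathsf B$ has degree at most $m-1$ in $y$. Applying it with $y=\mathcal A$ gives $(g(\mathcal A)\zeta)_i=0$. Multiplication by $\eta\mathsf C$ gives $g(4)=0$. Thus $\lambda$ is an eigenvalue of $\mathsf A+4\mathsf B$.

For $L\ge1$ and $n\ge L+r$, define

$$\varphi(k,x)=(-1)^{x_{-L}+x_{L-1}}\cos\frac{\pi k}{2L}\quad\text{for }|k|<L,$$

and $\varphi=0$ elsewhere. Put $y_L=4\cos(\pi/(2L))$. At levels $|k|<L$, the cosine addition formula gives $\mathcal A\varphi=y_L\varphi$. At levels $\pm L$, the two inner neighbors carry opposite values, so the identity holds there too.

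Consequently, each eigenvector $e$ of $\mathsf A+y_L\mathsf B$ gives an eigenvector of $\mathsf A_{\mathcal G}$ with the same eigenvalue. It equals $\varphi(k,x)e$ on the support of $\varphi$ and zero elsewhere. Since $y_L\to4$, continuity of eigenvalues completes the proof. ∎

## IV. Numerical Example

Take $S=F=1$ and $\beta=0$, so that $P=1+\sqrt2$. On every network satisfying Assumption 3, the eigenvalues of (16) are at most $1-72P/\pi^4<-0.78$.

Now run the same observer on a directed network with $M=1$ and

$$\mathcal N_2=\{3\},\qquad\mathcal N_i=\{2,i+1\}\ \ (3\le i<N),\qquad\mathcal N_N=\{1,2\}.$$

The fraction of the gain of node $i$ placed on its neighbor other than $2$ is

$$\omega_i=\frac{2i^2+2i+1}{3i^2+2i+5}<0.7\quad(3\le i<N),\qquad\omega_N=\frac{N^2+1}{2N^2+5}<\frac12.$$

Set $x_2=1$ and $x_i=1-\omega_i\cdots\omega_N>0$ for $i\ge3$. Let $\mathcal M_1$ be the uninformed block of the coupling matrix. Then $\mathcal M_1x$ vanishes except at node $2$, where it equals $52\,\omega_3\cdots\omega_N$.

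By the Collatz–Wielandt bound, the nonsingular $M$-matrix $\mathcal M_1$ has a real eigenvalue in $(0,\,26\cdot0.7^{N-3}]$. The observer therefore has a real eigenvalue in $[1-63\cdot0.7^{N-3},\,1)$. This eigenvalue is positive for $N\ge15$ and tends to the exosystem eigenvalue $1$.

## V. Conclusion

For an exponentially unstable exosystem, we have determined when LTI observers designed from neighborhoods of a fixed radius can replace the adaptive observers of [1]. On undirected graphs they can, provided that labels are used, and exchanging outputs is enough. On general directed graphs they cannot, whatever their orders, gains and use of labels. We have not determined what is possible when the radius may grow with the label.
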